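\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On the Range of Stepanov's Correlation Coefficient\\ in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepanov's correlation coefficient $r$ averages the difference between a joint distribution function and the product of its marginals, with the distribution itself as the weight. The definition makes sense for any number $d$ of variables, and we ask which distributions it then regards as extreme. We prove that perfect positive dependence maximizes the coefficient if and only if $d\leq 7$. We also find its minimum in every dimension and show that exactly one copula attains it. This gives the largest value of the multivariate Spearman coefficient that is compatible with the smallest value of the multivariate Kendall coefficient.
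\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random vector with distribution function $F$ and continuous marginal distribution functions $H$ and $G$. Stepanov (2025a) introduced the correlation coefficient
$$
r=6E[F(X,Y)-H(X)G(Y)]=\frac{3\tau-\rho_S}{2},
$$
where $\tau$ and $\rho_S$ are the Kendall and Spearman coefficients. He argued that the dependence function $F-HG$ should be averaged over the points that are actually observed. A rank version of $r$ was given in Stepanov (2025b). In terms of the concomitants $Y_{[1]},\ldots,Y_{[n]}$ of a sample of size $n$, it can be written as
\begin{equation}\label{1.1}
r_n=1-\frac{12}{n(n-1)(2n-1)}\sum_{j<i}(n-i+j)I(Y_{[j]}>Y_{[i]}).
\end{equation}
The weights $n-i+j$ are positive, so $r_n$ is largest when the two rankings coincide and smallest when they are opposite. The bounds $-1\leq r\leq 1$ also follow from the inequality $|3\tau-2\rho_S|\leq 1$ of Daniels (1950). They are not evident from the definition, since $r$ is a difference of two quantities which both grow with the dependence. For finer relations between $\tau$ and $\rho_S$, see Durbin and Stuart (1951) and Schreyer et al.\ (2017).

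Let now ${\bf X}=(X_1,\ldots,X_d)$, $d\geq2$, have distribution function $F$ and continuous marginals $H_1,\ldots,H_d$. Put $U_i=H_i(X_i)$. The distribution function $C$ of ${\bf U}=(U_1,\ldots,U_d)$ is the copula of ${\bf X}$, and $F({\bf X})=C({\bf U})$. The vector ${\bf X}$ is called comonotone if $U_1=\ldots=U_d$ a.s. We write
$$
K=EC({\bf U}),\qquad Z=U_1\cdots U_d.
$$
Standard multivariate versions of the Kendall and Spearman coefficients are
$$
\tau^{(d)}=\frac{2^dK-1}{2^{d-1}-1},\qquad \rho_S^{(d)}=\frac{(d+1)(2^dEZ-1)}{2^d-d-1};
$$
see Joe (1990) and Nelsen (1996). Their extremes have been studied separately. Both are maximal for comonotone vectors. Fuchs et al.\ (2018) characterized the copulas which minimize $\tau^{(d)}$, that is, those with $K=0$. Wang and Wang (2011) found the minimum of $EZ$. Ahn and Fuchs (2020) showed that minimizers of the Spearman coefficient also minimize the Kendall coefficient. These results do not give the extremes of the difference $K-EZ$, and we know of no earlier work on them for $d\geq3$.

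This difference is the subject of the paper. In Section~2, we define $r$ and its rank version in dimension $d$, state the results on their range and describe the distributions which produce extreme values. The proofs are collected in Section~3 (Appendix).

\section{Multivariate Correlation Coefficient, Results and Examples}

\noindent{\bf Multivariate Correlation Coefficient}\ For a comonotone vector, $K=1/2$ and $EZ=1/(d+1)$. We therefore put
$$
r^{(d)}=\frac{2(d+1)}{d-1}\,E\Big[F({\bf X})-\prod_{i=1}^dH_i(X_i)\Big]=\frac{2(d+1)}{d-1}(K-EZ).
$$
Then $r^{(2)}=r$, and $r^{(d)}$ equals $0$ under independence and $1$ under comonotonicity. Equivalently,
$$
r^{(d)}=\frac{(d+1)(2^{d-1}-1)\tau^{(d)}-(2^d-d-1)\rho_S^{(d)}}{2^{d-1}(d-1)}.
$$
Uniform convergence of copulas is equivalent to weak convergence of their measures, so $r^{(d)}$ is a continuous function of $C$ in the uniform metric.

For $x,y\in\mathbb{R}^d$, we write $y\prec x$, and say that $y$ is below $x$, if $y_i<x_i$ for all $i$. Two points are incomparable if neither is below the other. Two independent copies of ${\bf U}$ are incomparable with probability $1-2K$.

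To obtain a rank version, take a sample of size $n$. Let $R_{ki}$ be the rank of the $k$th observation in the $i$th coordinate, and let $N_n$ be the number of incomparable pairs of observations. Define
$$
r_n^{(d)}=\frac{2(d+1)}{d-1}\left(\frac12-\frac{N_n}{n^2}-\frac{1}{n^{d+1}}\sum_{k=1}^n\int_0^1\prod_{i=1}^d(R_{ki}-t)\,dt\right).
$$
This is the value of $r^{(d)}$ for the copula which spreads mass $1/n$ uniformly over each segment $\{(R_{k1}-t,\ldots,R_{kd}-t)/n:\ 0\leq t\leq1\}$. Hence all bounds for $r^{(d)}$ hold for $r_n^{(d)}$, and $r_n^{(d)}\rightarrow r^{(d)}$ a.s.\ by the Glivenko--Cantelli theorem. For $d=2$, the identity
$$
\sum_{j<i}(i-j)I(Y_{[j]}>Y_{[i]})=\frac12\sum_{k=1}^n(R_{k1}-R_{k2})^2
$$
of Durbin and Stuart (1951) gives $1-r_n^{(2)}=\frac{(n-1)(2n-1)}{2n^2}(1-r_n)$. Thus we recover (\ref{1.1}) up to normalization.

\subsection{Results}

\begin{theorem}\label{theorem2.1}
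If $2\leq d\leq7$, then $r^{(d)}\leq1$, with equality if and only if ${\bf X}$ is comonotone. For every $d\geq8$, there is an absolutely continuous distribution with $r^{(d)}>1$.
\end{theorem}

The second statement cannot be repaired by another normalizing constant. From dimension eight on, the average of the dependence function ranks some distributions above perfect dependence. The lower end of the range has no such change of regime.

\begin{theorem}\label{theorem2.2}
For every $d\geq2$,
$$
r^{(d)}\geq-\frac{2}{d-1}\left(1-\frac1d\right)^{d-1}.
$$
Equality holds for exactly one copula. It is the distribution function of the vector
\begin{equation}\label{2.1}
U_J=1-\frac{1-T}{d},\qquad U_i=\Big(1-\frac1d\Big)(1-T)\quad(i\neq J),
\end{equation}
where $T$ and $J$ are independent and uniform on $[0,1]$ and $\{1,\ldots,d\}$, respectively.
\end{theorem}

The set of copulas is convex and $r^{(d)}$ is continuous. Hence, for $d\leq7$, the range of $r^{(d)}$ is the whole closed interval between the two bounds. Absolutely continuous copulas are dense, so the bounds cannot be improved for them either.

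\begin{remark}\label{remark2.1}
The copula (\ref{2.1}) has $K=0$; see Example~2.2. Theorem~\ref{theorem2.2} therefore implies that if $\tau^{(d)}$ takes its minimal value, then
\begin{equation}\label{2.2}
\rho_S^{(d)}\leq\frac{2^d(1-1/d)^{d-1}-d-1}{2^d-d-1},
\end{equation}
with equality only for (\ref{2.1}). The right-hand side is positive for $d\geq4$ and tends to $1/e$.
\end{remark}

Let $M_d$ be the supremum of $r^{(d)}$ over all copulas. We do not know its exact value for $d\geq8$. The next result shows that $M_d-1\sim2/d$ and gives the order of the correction.

\begin{theorem}\label{theorem2.3}
As $d\rightarrow\infty$,
$$
\Big(\frac12+o(1)\Big)\frac{\log^2d}{d^2}\leq\frac{d+1}{d-1}-M_d\leq(4+o(1))\frac{\log^2d}{d^2}.
$$
\end{theorem}

\subsection{Examples}

The following three examples are also used in the proofs.

\medskip
\noindent{\bf Example~2.1}\ Let $T$ be uniform on $[0,1]$, let $0<\varepsilon<1/2$, and put
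$$
V=\begin{cases}T,& T\leq1/2,\\ T+\varepsilon,&1/2<T\leq1-\varepsilon,\\ T-1/2+\varepsilon,&T>1-\varepsilon.\end{cases}
$$
Then $V$ is uniform. Take $U_1=U_2=V$ and $U_3=\ldots=U_d=T$, where $d\geq3$. One may think of $d$ judges who agree on everything, except that two of them move the best few candidates to the middle of the list. We have $K=1/2-\varepsilon(1/2-\varepsilon)$ and
\begin{align*}
EZ&=\int_0^{1/2}t^ddt+\int_{1/2}^{1-\varepsilon}t^{d-2}(t+\varepsilon)^2dt+\int_{1-\varepsilon}^1t^{d-2}(t-1/2+\varepsilon)^2dt\\
&=\frac1{d+1}+\varepsilon\left(\frac2d(1-2^{-d})-\frac34\right)+O(\varepsilon^2).
\end{align*}
Consequently,
$$
r^{(d)}=1+\frac{2(d+1)}{d-1}\left(\frac14-\frac2d(1-2^{-d})\right)\varepsilon+O(\varepsilon^2).
$$
The coefficient of $\varepsilon$ is positive for $d\geq8$, so $r^{(d)}>1$ when $\varepsilon$ is small.

\medskip
\noindent{\bf Example~2.2}\ Consider the vector (\ref{2.1}). Here and below,
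\begin{equation}\label{2.3}
c=1-\frac1d,\qquad\psi(s)=\Big(c+\frac sd\Big)c^{d-1}(1-s)^{d-1}\quad(0\leq s\leq1).
\end{equation}
Each $U_i$ is uniform on $[c,1]$ with probability $1/d$ and uniform on $[0,c]$ otherwise, so (\ref{2.1}) does define a copula. Its support consists of $d$ segments joining $(c,\ldots,c)$ to the unit vectors. Up to reflection, segments of this kind form the tails of the copulas of Wang and Wang (2011), who used them in minimizing $EZ$.

Any two points of the support are incomparable, so $K=0$. Also, $Z=\psi(T)$ and
\begin{equation}\label{2.4}
EZ=\int_0^1\psi(s)ds=c^{d-1}\left(\frac cd+\frac{1}{d^2(d+1)}\right)=\frac{c^{d-1}}{d+1}.
\end{equation}
Thus the bound of Theorem~\ref{theorem2.2} is attained. Some values are listed in Table~2.1.

\begin{table}[ht]
\begin{center}
{\em Table~2.1 The minimum of $r^{(d)}$ and the bound (\ref{2.2}).}

\vspace*{1ex}
\begin{tabular}{|cccccccc|}
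\hline
$d$&2&3&4&5&6&7&8\\
\hline
$r^{(d)}$&$-1$&$-0.444$&$-0.281$&$-0.205$&$-0.161$&$-0.132$&$-0.112$\\
\hline
$\rho_S^{(d)}$&$-1$&$-0.111$&$0.159$&$0.273$&$0.328$&$0.356$&$0.371$\\
\hline
\end{tabular}
\end{center}
\end{table}

A direct calculation gives $E(U_1U_2)=c/3$, and two independent copies of $(U_1,U_2)$ are discordant with probability $2/d$. Every pair of coordinates therefore has $\rho_S=\tau=r=1-4/d$. For large $d$, the distribution with the smallest $r^{(d)}$ has all its pairwise correlations close to $+1$.

\medskip
\noindent{\bf Example~2.3}\ Let ${\bf U}$ be uniform on the diagonal of $[0,1-\varepsilon]^d$ with probability $1-\varepsilon$, and uniform in the cube $[1-\varepsilon,1]^d$ with probability $\varepsilon$. Then $r^{(d)}=\frac{d+1}{d-1}(1-2\eta)$, where
\begin{equation}\label{2.5}
\eta=\frac12-K+EZ=\varepsilon^2\Big(\frac12-\frac1{2^d}\Big)+\frac{(1-\varepsilon)^{d+1}}{d+1}+\varepsilon\Big(1-\frac\varepsilon2\Big)^d.
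\end{equation}
For $d=50$ and $\varepsilon=0.1$, this gives $r^{(d)}\approx1.014$. Replacing perfect dependence by independence in the upper tail has increased the coefficient.

\medskip
{\bf Conclusion}\ The average of the dependence function is largest at perfect dependence for at most seven variables, and in these dimensions its range is now known exactly. Its minimum is known for all $d$ and is attained only by the copula (\ref{2.1}). The exact maximum for $d\geq8$ remains open.

\section{Appendix}

Throughout, $\mu$ denotes the distribution of ${\bf U}$. Since its marginals are uniform, $C(x)=\mu\{y:y\prec x\}$.

\begin{proof}[Proof of Theorem~\ref{theorem2.1}]
The statement for $d\geq8$ follows from Example~2.1, the continuity of $r^{(d)}$ and the density of absolutely continuous copulas.

For $d\leq7$, we express $1-r^{(d)}$ through $d+1$ observations. This extends the classical use of triples in comparing $\tau$ and $\rho_S$. Take $d+1$ independent points with distribution $\mu$. Almost surely, there are no ties in any coordinate. Let $N$ be the number of incomparable pairs among them. Then
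$$
EN=d(d+1)(1/2-K).
$$
Fix the points and one of them, $x$. Assign the $d$ coordinates to the other $d$ points by a uniformly random bijection $\sigma$. We say that $x$ \emph{beats} $y$ if $x_{\sigma(y)}>y_{\sigma(y)}$. Let $p_x$ be the probability, with respect to $\sigma$, that $x$ beats all the other points. For a fixed $\sigma$ and a given $x$, the probability of this event with respect to the other points is $x_1\cdots x_d$. Hence $W=\sum_xp_x$ has mean $(d+1)EZ$. Putting
$$
\Delta=N+dW-d,
$$
we obtain
\begin{equation}\label{3.1}
E\Delta=d(d+1)\Big(\frac12-K+EZ-\frac1{d+1}\Big)=\binom d2\big(1-r^{(d)}\big).
\end{equation}

Call a point maximal if it is below no other point, and let $\nu$ be the number of maximal points. Every non-maximal point is below a maximal one and has $p_x=0$. If $\nu=1$, then $W=1$ and $\Delta=N\geq0$. Two propositions cover the other cases.

\begin{proposition}\label{proposition3.1}
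If $d\leq7$ and $\nu\geq3$, then $\Delta\geq0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{proposition3.1}]
We may assume that $N\leq d-1\leq6$.

We use successive elimination, as in voting by veto (Mueller (1978)). Fix $k+1$ points and a set of $k$ coordinates. Go through these coordinates in turn. At each step, discard the remaining point which is lowest in the current coordinate, and assign this coordinate to it. The survivor beats all $k$ discarded points. There are $\binom dk$ sets of coordinates, and each assignment of coordinates to $k$ given points has probability $1/(k!\binom dk)$. Therefore, for any set $\mathcal{A}$ of $k+1$ points,
\begin{equation}\label{3.2}
\sum_{x\in\mathcal{A}}P_\sigma(x\mbox{ beats the other points of }\mathcal{A})\geq\frac1{k!}.
\end{equation}

Let $\nu\geq4$. Since maximal points are pairwise incomparable, $\nu=4$, $N=6$ and $d=7$. Every other point is then below all four maximal ones. By (\ref{3.2}), $W\geq1/6$ and $\Delta>0$.

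Let $\nu=3$, so that $d\geq4$, and let $x,y,z$ be the maximal points. Denote by $p_x^0$ the probability that $x$ beats $y$ and $z$. Define $p_y^0,p_z^0$ similarly, and put $W^0=p_x^0+p_y^0+p_z^0$. By (\ref{3.2}), $W^0\geq1/2$. A pair of coordinates in which the same point is the highest of the three gives two successful assignments instead of one. For $d=7$, there are at least $\binom32+\binom22+\binom22=5$ such pairs. Hence
\begin{equation}\label{3.3}
W^0\geq\frac{21+5}{42}=\frac{130}{210}\quad(d=7),\qquad dW^0\geq d-3\quad(4\leq d\leq7).
\end{equation}

The \emph{type} of a non-maximal point is the set of maximal points with which it is incomparable. A type has at most two elements. Call the point exceptional if its type is not empty. If $w\prec w'$, then the type of $w$ is contained in that of $w'$. Thus
\begin{equation}\label{3.4}
N\geq3+(\mbox{sum of the sizes of the types})+(\mbox{number of pairs with non-nested types}).
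\end{equation}
Since $N\leq6$, one of the following four cases holds after renaming $x,y,z$. In each case, we call a coordinate \emph{low} if $x$ is the lowest of $x,y,z$ in it, and $h$ denotes the number of low coordinates. A point of type $\{x\}$ is below both $y$ and $z$, so $x$ beats it unless it receives a low coordinate.

\smallskip
\emph{Case 1: there are $j\geq0$ exceptional points, all of type $\{x\}$.} Here $N\geq3+j$, $p_y=p_y^0$ and $p_z=p_z^0$. Conditioning on $\sigma(y)$ and $\sigma(z)$, we get
$$
p_x\geq\theta p_x^0,\qquad\theta=\max\Big(0,\,1-\frac{jh}{d-2}\Big).
$$
Also, $p_y^0+p_z^0\geq h/d$. Indeed, if $x$ receives a low coordinate, then each of the other $d-1$ coordinates completes a successful assignment for either $y$ or $z$. By (\ref{3.3}),
\begin{align*}
dW&\geq\theta\,dW^0+(1-\theta)h\geq d-3-(1-\theta)(d-3-h)\\
&\geq d-3-j\,\frac{(d-3)^2}{4(d-2)}\geq d-3-j.
\end{align*}
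Hence $\Delta\geq0$.

\smallskip
\emph{Case 2: there is one exceptional point $w$, of type $\{x,z\}$.} Here $N\geq5$, so $d\geq6$. If $d=6$, we apply (\ref{3.2}) to $\{x,y,z,w\}$. The point $w$ contributes nothing, since $w\prec y$. Thus $W\geq1/6$ and $\Delta\geq0$.

Let $d=7$. Among the assignments in which $x$ beats $y$ and $z$, discard those with $x_{\sigma(w)}<y_{\sigma(w)}$. In the remaining ones, $x$ also beats $w$. A discarded triple $(i,j,k)=(\sigma(y),\sigma(z),\sigma(w))$ satisfies
$$
x_j>z_j,\qquad x_i>y_i,\qquad x_k<y_k.
$$
For a fixed $j$, the indices $i$ and $k$ belong to disjoint parts of the six other coordinates, so there are at most $9$ pairs $(i,k)$. Do the same with $x$ and $z$ interchanged. Every $j$ satisfies exactly one of $x_j>z_j$ and $z_j>x_j$. In total, we discard at most $63$ triples, each of probability $1/210$. Hence $W\geq67/210>2/7$ and $\Delta>0$.

\smallskip
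\emph{Case 3: there are two exceptional points $w,w'$, of types $\{x,z\}$ and $\{x\}$.} Here $N=6$ and $d=7$. Discard the same assignments as in Case~2. In the remaining assignments for $x$, none of $\sigma(y),\sigma(z),\sigma(w)$ is low, and $x$ can fail to beat $w'$ only if $\sigma(w')$ is low. The further loss is at most
$$
\max_{0\leq h\leq7}\frac{h(7-h)(6-h)(5-h)}{840}=\frac{30}{210}.
$$
Hence $W\geq37/210>1/7$ and $\Delta>0$.

\smallskip
\emph{Case 4: there are two exceptional points, of types $\{x\}$ and $\{z\}$.} Again $N=6$ and $d=7$. If $x$ beats $y$ and $z$, then $\sigma(y)$ and $\sigma(z)$ are not low. Therefore
$$
p_x^0-p_x\leq\max_{0\leq h\leq7}\frac{h(7-h)(6-h)}{210}=\frac{40}{210},
$$
and the same bound holds for $z$. Hence $W\geq50/210>1/7$ and $\Delta>0$.
\end{proof}

When $\nu=2$ and $d=7$, the variable $\Delta$ can be negative, and we have to average. Let $\mathcal{E}$ be the event that the first two sample points, $x$ and $y$, are exactly the maximal ones. Put
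$$
q_0=\mu\{w:w\prec x,\ w\prec y\},\qquad q_1=C(y)-q_0,\qquad q_2=C(x)-q_0.
$$

\begin{proposition}\label{proposition3.2}
If $d\leq7$, then for almost all incomparable $x,y$,
$$
E[\Delta\,I(\mathcal{E})\mid x,y]\geq\frac34\left(q_0^{d-1}+q_1^{d-1}+q_2^{d-1}\right).
$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{proposition3.2}]
Let $x$ exceed $y$ in $a$ coordinates, and put $b=d-a$. Then $a,b\geq1$. The event $\mathcal{E}$ means that each of the other $d-1$ points is below $x$ or below $y$. Suppose that $m-1$ of them are below $y$ only, and $l-1$ are below $x$ only. Add $y$ to the first group and $x$ to the second. By transitivity, every point of one group is incomparable with every point of the other. Thus $N\geq ml$.

The point $x$ beats all the others whenever the $m$ points of the first group receive coordinates in which $x$ exceeds $y$. Arguing in the same way for $y$, we find that
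$$
\Delta\geq D_{m,l}:=ml-d+d\,\frac{\binom am}{\binom dm}+d\,\frac{\binom bl}{\binom dl}.
$$
Consequently,
\begin{equation}\label{3.5}
E[\Delta\,I(\mathcal{E})\mid x,y]\geq\sum_{\substack{m,l\geq1\\ m+l\leq d+1}}\frac{(d-1)!\ q_1^{m-1}q_2^{l-1}q_0^{d+1-m-l}}{(m-1)!\,(l-1)!\,(d+1-m-l)!}\,D_{m,l}.
\end{equation}

Let us find the signs of the coefficients. By symmetry, it is enough to take $m\geq l$ and arbitrary $a$. Clearly, $D_{m,l}\geq0$ if $ml\geq d$. This leaves $l=1$ and the pairs $(2,2)$ and $(3,2)$. We have
$$
D_{1,1}=1,\qquad D_{2,1}=2-\frac{ab}{d-1},\qquad D_{2,2}=2D_{2,1},
$$
and $ab\leq\lfloor d^2/4\rfloor\leq2(d-1)$ for $d\leq7$. The pair $(3,2)$ matters only for $d=7$. Then $D_{3,2}=-1+\binom a3/5+\binom b2/3\geq0$, because $a\geq5$ or $b\geq3$. Finally,
$$
D_{m,1}=m-a+d\binom am\Big/\binom dm
$$
is non-negative for $a\leq m$ and equals $1$ for $a=d-1$. Only four cases with $3\leq m<a\leq d-2$ remain:
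$$
\begin{array}{c|cccc}
(d,a,m)&(6,4,3)&(7,4,3)&(7,5,3)&(7,5,4)\\
\hline
D_{m,1}&1/5&-1/5&0&0
\end{array}
$$

Name the two points so that $a\geq b$. Then the only negative coefficient in (\ref{3.5}) is $D_{3,1}=-1/5$, which occurs for $d=7$ and $a=4$. In that case $D_{4,1}=1/5$, and the terms with $(m,l)=(1,1),(3,1),(4,1)$ add up to
$$
q_0^3\big(q_0^3-3q_0q_1^2+4q_1^3\big)\geq\frac34q_0^6.
$$
Here we used the arithmetic--geometric mean inequality $q_0^3/4+2q_1^3+2q_1^3\geq3q_0q_1^2$. Since $D_{1,1}=1$, $D_{d,1}=b\geq1$ and $D_{1,d}=a\geq1$ in all cases, the proposition follows.
\end{proof}

We have $E[\Delta\,I(\nu=2)]=\binom{d+1}2E[\Delta\,I(\mathcal{E})]\geq0$. Together with (\ref{3.1}) and Proposition~\ref{proposition3.1}, this proves that $r^{(d)}\leq1$.

Suppose that $r^{(d)}=1$. Then both $E[\Delta\,I(\nu=2)]$ and $E[\Delta\,I(\nu\geq3)]$ vanish. If the set $\{C=0\}$ had positive measure, all $d+1$ points would fall in it with positive probability. They would then be a.s.\ pairwise incomparable, giving $\nu\geq3$ and $\Delta\geq\binom{d+1}2-d>0$. This is impossible, so $q_0+q_2=C(x)>0$ a.s. Proposition~\ref{proposition3.2} now shows that two independent points are a.s.\ comparable. Hence $x_i=\mu\{y:y_i<x_i\}=C(x)$ for all $i$ and almost all $x$, and ${\bf X}$ is comonotone.
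\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem2.2}]
For $x\in[0,1]^d$, put
$$
V_1(x)=x_1-C(x),\qquad V_i(x)=x_i\quad(i\geq2),\qquad\tilde Z(x)=V_1(x)\cdots V_d(x).
$$
All these functions take values in $[0,1]$, and
\begin{equation}\label{3.6}
K-EZ=-E\tilde Z({\bf U})+E[C({\bf U})(1-U_2\cdots U_d)]\geq-E\tilde Z({\bf U}).
\end{equation}
We compare $\tilde Z$ with the function $\psi$ from (\ref{2.3}).

\begin{proposition}\label{proposition3.3}
Let $S$ be a Borel set with $\mu(S)=s\in(0,1)$. Then
$$
\int_S\log\tilde Z\,d\mu\leq\int_0^s\log\psi(t)\,dt.
$$
If equality holds, then almost everywhere on $S$ every $V_i$ belongs to the interval $A_s=[c(1-s),\,c+s/d]$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{proposition3.3}]
For $x\in S$, define
\begin{align*}
G_i(x)&=\mu\{y\in S:y_i<x_i\}\quad(i\geq1),\\
L_i(x)&=\mu\{y\notin S:y_i<x_i\}\quad(i\geq2),\\
L_1(x)&=\mu\{y\notin S:y_1<x_1,\ y\not\prec x\}.
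\end{align*}
Since $V_1(x)=\mu\{y:y_1<x_1,\ y\not\prec x\}$, we have $V_i\leq G_i+L_i$ for every $i$. The marginals of $\mu$ have no atoms, so the set $S_i(v)=\{x\in S:G_i(x)\leq v\}$ has measure $v$ for $0\leq v\leq s$.

Fix $y\notin S$ and let $\beta_i=\mu\{x\in S:x_i\leq y_i\}$. For $i\geq2$, the sets $S_i(v)$ and $\{x\in S:x_i\leq y_i\}$ are nested, whence
$$
\mu\{x\in S_i(v):y_i<x_i\}=v-\min(v,\beta_i).
$$
If $y_1<x_1$ and $y\not\prec x$, then $x_i\leq y_i$ for some $i\geq2$. Therefore
$$
\mu\{x\in S_1(v):y_1<x_1,\ y\not\prec x\}\leq\min\Big(v,\sum_{i\geq2}\beta_i\Big)\leq\sum_{i\geq2}\min(v,\beta_i).
$$
These $d$ measures add up to at most $(d-1)v$. Integrate over $y\notin S$ and put $\lambda=c(1-s)$, so that $d\lambda=(d-1)(1-s)$. We obtain
\begin{equation}\label{3.7}
\sum_{i=1}^d\int_{S_i(v)}(L_i-\lambda)\,d\mu\leq0\qquad(0\leq v\leq s).
\end{equation}

By the concavity of the logarithm,
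\begin{equation}\label{3.8}
\log V_i\leq\log(G_i+\lambda)+\frac{V_i-G_i-\lambda}{G_i+\lambda}\leq\log(G_i+\lambda)+\frac{L_i-\lambda}{G_i+\lambda}.
\end{equation}
The representation
$$
\frac1{G_i+\lambda}=\frac1{s+\lambda}+\int_0^s\frac{I(G_i\leq v)}{(v+\lambda)^2}\,dv
$$
and (\ref{3.7}) show that $\sum_i\int_S(L_i-\lambda)/(G_i+\lambda)\,d\mu\leq0$. Hence
$$
\int_S\log\tilde Z\,d\mu\leq d\int_0^s\log(v+\lambda)\,dv=d\int_{c(1-s)}^{c+s/d}\log u\,du.
$$
The last expression vanishes at $s=0$, and its derivative in $s$ is $\log\psi(s)$. This proves the inequality. Equality requires equality in the first step of (\ref{3.8}), that is, $V_i=G_i+\lambda\in A_s$ almost everywhere on $S$.
\end{proof}

We pass from logarithms to means by the classical majorization argument of Weyl (1949). It is written out because we need the case of equality. Let $g$ be the non-increasing function on $(0,1)$ which has the same distribution as $\tilde Z({\bf U})$, and let $s_0=\mu\{\tilde Z>0\}$. Since $\mu$ has no atoms, we can choose a set $S$ of measure $s$ carrying the largest values of $\tilde Z$. Proposition~\ref{proposition3.3} gives
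$$
\int_0^s\log(g/\psi)\leq0\qquad(0<s<s_0).
$$
On $(0,s)$, the function $g$ is a mixture, with non-negative weights, of indicators of intervals starting at $0$. Therefore $\int_0^sg\log(g/\psi)\leq0$, and
\begin{equation}\label{3.9}
\int_0^s(\psi-g)\geq\int_0^s\big(\psi-g+g\log(g/\psi)\big)\geq0.
\end{equation}
The last integrand is non-negative and vanishes only where $g=\psi$. Letting $s\uparrow s_0$ and using (\ref{2.4}), we get
$$
E\tilde Z({\bf U})\leq\int_0^{s_0}\psi\leq\frac{c^{d-1}}{d+1}.
$$
This is trivially true if $s_0=0$. By (\ref{3.6}), the bound of the theorem follows, and Example~2.2 shows that it is attained.

Suppose now that a copula attains the bound. Equality in (\ref{3.6}) gives $C({\bf U})=0$ a.s., so that $V_i({\bf U})=U_i$ and $\tilde Z({\bf U})=Z$. Moreover, $s_0=1$, and $g=\psi$ almost everywhere by (\ref{3.9}). The function $\psi$ is strictly decreasing, so $T=\psi^{-1}(Z)$ is uniform on $[0,1]$.

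For $S=\{T\leq s\}$, equality holds in Proposition~\ref{proposition3.3}. Hence $\{T\leq s\}\subset\{U_i\in A_s\}$ up to a null set. Both events have probability $s$, so they coincide a.s. Applying this to all rational $s$, we see that each $U_i$ is a.s.\ one of the endpoints $c(1-T)$ and $c+T/d$ of $A_T$. Since $Z=\psi(T)$, exactly one coordinate, say $U_J$, equals the upper endpoint. Finally,
$$
P(J=i,\ T\leq s)=P(c<U_i\leq c+s/d)=s/d.
$$
Thus $J$ is uniform and independent of $T$, which gives (\ref{2.1}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem2.3}]
For any copula, put $\eta=1/2-K+EZ\in(0,1)$. Then
$$
\frac{d+1}{d-1}-r^{(d)}=\frac{2(d+1)}{d-1}\,\eta.
$$
Taking $\varepsilon=2\log d/d$ in (\ref{2.5}), we get
$$
\eta\leq\frac{2\log^2d}{d^2}+\frac1{d^3}+\frac{2\log d}{d^2},
$$
which proves the right-hand inequality.

For the left-hand one, take an arbitrary copula and put $s=\sqrt\eta$ and $S=\{x:x_1>1-s\}$. For $x\in S$, let $L(x)=\mu\{y\notin S:y\not\prec x\}$. Every pair counted by $L$ is incomparable and is counted in one order only. Hence
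$$
\int_SL\,d\mu\leq1/2-K\leq s^2.
$$
Each coordinate of $x\in S$ is at least $C(x)\geq1-s-L(x)\geq0$. If $s\leq1/2$, Jensen's inequality yields
$$
s^2\geq EZ\geq\int_S(1-s-L)^d\,d\mu\geq s(1-2s)^d.
$$
Fix $0<\alpha<1/2$. If $s\leq\alpha\log d/d$, this gives
$$
\frac{\alpha\log d}{d}\geq\Big(1-\frac{2\alpha\log d}{d}\Big)^d=d^{-2\alpha}(1+o(1)),
$$
which is false for large $d$. Therefore $\eta\geq(1/4+o(1))\log^2d/d^2$ uniformly over all copulas.
\end{proof}

\section*{References}
{\small
\begin{description}

\item Ahn, J.Y., Fuchs, S. (2020).\ On minimal copulas under the concordance order, {\it Journal of Optimization Theory and Applications}, {\bf 184}, 762--780.

\item Daniels, H.E. (1950).\ Rank correlation and population models, {\it Journal of the Royal Statistical Society}, Ser.~B, {\bf 12} (2), 171--191.

\item Durbin, J., Stuart, A. (1951).\ Inversions and rank correlation coefficients, {\it Journal of the Royal Statistical Society}, Ser.~B, {\bf 13} (2), 303--309.

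\item Fuchs, S., McCord, Y., Schmidt, K.D. (2018).\ Characterizations of copulas attaining the bounds of multivariate Kendall's tau, {\it Journal of Optimization Theory and Applications}, {\bf 178}, 424--438.

\item Joe, H. (1990).\ Multivariate concordance, {\it Journal of Multivariate Analysis}, {\bf 35}, 12--30.

\item Mueller, D.C. (1978).\ Voting by veto, {\it Journal of Public Economics}, {\bf 10}, 57--75.

\item Nelsen, R.B. (1996).\ Nonparametric measures of multivariate association. In: {\it Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes--Monograph Series, {\bf 28}, 223--232.

\item Schreyer, M., Paulin, R., Trutschnig, W. (2017).\ On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$, {\it Journal of the Royal Statistical Society}, Ser.~B, {\bf 79} (2), 613--633.

\item Stepanov, A. (2025a).\ Comparison of correlation coefficients, {\it Sankhya A}, {\bf 87} (1), 191--218.

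\item Stepanov, A. (2025b).\ On rank correlation coefficients, arXiv:2506.06056.

\item Wang, B., Wang, R. (2011).\ The complete mixability and convex minimization problems with monotone marginal densities, {\it Journal of Multivariate Analysis}, {\bf 102}, 1344--1360.

\item Weyl, H. (1949).\ Inequalities between the two kinds of eigenvalues of a linear transformation, {\it Proceedings of the National Academy of Sciences of the USA}, {\bf 35}, 408--411.

\end{description}
}

\end{document}
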